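# The Measurement Cost of Matrix Uncertainty in Robust Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex robust $\ell_1$ (CR-L1) optimization recovers a sparse signal by minimizing $\|\theta\|_1+\lambda\sqrt{\theta^TP\theta}$, where $P$ is the covariance of the sensing matrix error. Liu gave a sufficient number of measurements for it in terms of the norm of that error. We replace this bound by matching sufficient and necessary conditions. If $q_1\ge\dots\ge q_N$ are the eigenvalues of $\lambda^2P$, then a constant multiple of
$$K\log(eN/K)+\max_j\,q_j\log(1+j/q_j)$$
suitably designed measurements recover all $K$-sparse signals. For $K\ge3$ and every eigenvalue profile, some covariance within the profile forces every sensing matrix to use this many measurements, up to a constant. When $K$ is at least a fixed power of $N$, every diagonal covariance does so. For standard Gaussian sensing matrices, we determine the threshold of uniform recovery for each individual covariance, within a constant factor in general and with the exact leading constant when the uncertainty dominates.

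## I. Introduction

In compressed sensing (CS), the matrix used by the decoder is seldom exactly the one that produced the data. Imperfect hardware and discretized dictionaries both add an error $E$ to the nominal $M\times N$ sensing matrix. Liu [1] accounted for this error by adding a penalty built from $P=\mathbb E(E^TE)$ to the $\ell_1$ norm. Theorem 1 of [1] states that, for a Gaussian nominal matrix, the resulting CR-L1 optimization finds a $K$-sparse solution of its $\ell_0$ counterpart if
$$M\ge C_1^{-2}\big(2\sqrt K+\lambda\,\mathbb E\|E\|_2\big)^2\log N, \tag{1}$$
where $C_1$ is a constant. The excess over basis pursuit (BP) is interpreted there as the cost of robustness. Since (1) is only sufficient, it does not tell us what that cost is.

Several lines of work bear on this question. [2], [3] and [4] studied perturbed sensing matrices with other decoders. The width estimates of [5], [6], on which [1] relies, and their operator version [7] sharpen the logarithm in (1), but they describe the uncertainty by a single norm. The closest analysis of the same penalty is [8], which proved robust recovery for $P=I$ when the $\ell_2$ weight is small enough in terms of a restricted isometry constant. [9] treated the squared $\ell_2$ penalty. [10]–[12] located Gaussian phase transitions for general convex penalties, but for one fixed signal. On the converse side, [13] showed that BP needs order $K\log(eN/K)$ measurements. For $\lambda^2P=qI$, the rank bound of [14] yields order $q\log N/\log q$, which loses the whole logarithm when $N$ is polynomial in $q$. To our knowledge, matching conditions for uniform recovery with a general covariance have not been given.

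In this paper we give such conditions. With $q_j$ as in the abstract, put
$$B=\max_{1\le j\le N}q_j\log\Big(1+\frac j{q_j}\Big),\qquad \Gamma=K\log\frac{eN}K+B, \tag{2}$$
where a term with $q_j=0$ is zero. Theorem 1 constructs a sensing matrix with $O(\Gamma)$ rows. Theorem 2 shows that this is the best possible guarantee under any given eigenvalue bounds, even if the sensing matrix is chosen with full knowledge of $P$. Theorem 3 shows that it is optimal for each diagonal $P$ at polynomial sparsity. Theorem 4 gives a two-sided threshold for every $P$ in the Gaussian setting of [1].

Section II describes the signal model. Section III gives the optimization model and the known results we use. Section IV states and proves the recovery conditions. Section V evaluates them on examples, and Section VI concludes.

## II. Sparse Signal Model with Matrix Uncertainty

We use the model of [1],
$$y=(\bar A+E)\theta+\eta. \tag{3}$$
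The matrix $\bar A\in\mathbb R^{M\times N}$ is known, $E$ collects the sampling and representation errors, and $\eta$ is additive noise. The signal $\theta$ is $K$-sparse, meaning that it has at most $K$ nonzero entries, where $1\le K\le N$.

The covariance $P=\mathbb E(E^TE)$ and the weight $\lambda\ge0$ are regarded as given. They enter only through
$$Q=\lambda^2P,\qquad \|v\|_Q=\sqrt{v^TQv}.$$
Every positive semidefinite $P$ can occur, for instance when $E$ has independent $\mathcal N(0,P/M)$ rows.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere, $\mathbf 1_S$ is the indicator vector of $S$, and $g$ is a standard Gaussian vector.

## III. Optimization Model for Robust Recovery

### A. Robust sparse optimization

The CR-L1 optimization analyzed in [1] is
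$$\min_z\ f(z):=\|z\|_1+\|z\|_Q\quad\text{s.t.}\quad \bar Az=y. \tag{4}$$
The robust $\ell_0$ (RL0) optimization has $\|z\|_0$ in place of $\|z\|_1$.

We call $\bar A$ **$K$-exact** if every $K$-sparse $\theta$ is the unique solution of (4) with $y=\bar A\theta$. In that case every $K$-sparse RL0 solution is the unique CR-L1 solution, which is the conclusion sought in [1]. The two properties are equivalent when any $2K$ columns of $\bar A$ are independent, because a small multiple of any $K$-sparse vector then solves RL0.

Set $b(\theta)=Q\theta/\|\theta\|_Q$, and $b(\theta)=0$ if $\|\theta\|_Q=0$. Then
$$b(\theta)+\partial\|\theta\|_1\subseteq\partial f(\theta).$$
Equality holds if $\|\theta\|_Q>0$ or $Q=0$, and we then call $\theta$ *regular*. If a regular $\theta$ with support $S$ solves (4), the row space of $\bar A$ meets $b(\theta)+\partial\|\theta\|_1$, and
$$\langle b(\theta)+\operatorname{sgn}\theta,v\rangle+\|v_{S^c}\|_1\ge0\qquad\text{for all }v\in\ker\bar A. \tag{5}$$

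### B. Classical results

We use the following known facts. None of our proofs depends on (1).

**(F1)** A 1-Lipschitz function of $g$ has variance at most 1. Each of its one-sided deviations of size $r$ from the mean has probability at most $e^{-r^2/2}$.

**(F2)** (Gordon [15].) Let $\mathcal T$ be a subset of the unit sphere, let $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$, and let $G$ be a standard Gaussian matrix with $m$ rows. With probability at least $1-e^{-r^2/2}$,
$$\inf_{v\in\mathcal T}\|Gv\|_2\ge\sqrt{m-1}-w(\mathcal T)-r.$$

**(F3)** (Approximate kinematic bound [11].) Let $\theta\ne0$ and $\delta(\theta)=\mathbb E\inf_{t\ge0}\operatorname{dist}^2(g,t\,\partial f(\theta))$. If $\bar A$ is standard Gaussian and $M\le\delta(\theta)$, then $\theta$ is the unique solution of (4) with $y=\bar A\theta$ with probability at most
$$4\exp\big(-(\delta(\theta)-M)^2/(16\,\delta(\theta))\big).$$

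**(F4)** ([13, Lemma 2.3].) For $d<n$, there are at least $(n/4d)^{d/2}$ subsets of $\{1,\dots,n\}$ of size $d$ whose pairwise intersections have fewer than $d/2$ elements.

**(F5)** ([13, Lemma 2.4].) If every $2s$-sparse vector is a BP minimizer, not necessarily unique, for an $m\times n$ matrix, then $m\ge s\log(n/4s)/\log9$.

We also use the convex decreasing function $\psi(t)=\mathbb E(g_1-t)_+^2$. From $\psi(t)=(2\pi)^{-1/2}\int_0^\infty u^2e^{-(t+u)^2/2}du$ we get
$$ce^{-t^2}\le2\psi(t)\le e^{-t^2/2}\qquad(t\ge0). \tag{6}$$

## IV. Recovery Conditions

### A. Sensing matrices adapted to the uncertainty

Let $\ell$ be the number of indices $j$ with $K+q_j>\Gamma$. Let $Q'$ be $Q$ with its $\ell$ largest eigenvalues replaced by zero, and put
$$R=KI+Q',\qquad \Sigma=R+\operatorname{diag}(R_{11},\dots,R_{NN}).$$
The *adapted matrix* has the $\ell$ leading eigenvectors of $Q$ as its first rows. Its other $M-\ell$ rows are independent $\mathcal N(0,\Sigma)$ vectors.

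**Theorem 1 (sufficient condition).** *Let $Q$ be any positive semidefinite matrix and let $r>0$. If*
$$M\ge(9\sqrt\Gamma+r)^2,$$
*then the adapted matrix is $K$-exact with probability at least $1-e^{-r^2/2}$.*

*Proof.* We apply (F2) to a null space condition, as in [16].

Fix $j$, and write $u=K+q_j$ and $x=j/u$. Then
$$\frac j{1+x}\le u\log(1+x)\le K\log\Big(1+\frac NK\Big)+B\le\Gamma.$$
Hence
$$e^{-\Gamma/(K+q_j)}\le\frac1{1+x}\le\min\{1,\Gamma/j\}. \tag{7}$$
In particular $\ell\le e\Gamma$.

The eigenvalues of $R$ lie in $[K,\Gamma]$, where $u\mapsto e^{-2\Gamma/u}$ is increasing and convex. The diagonal of $R$ is a doubly stochastic average of these eigenvalues. Jensen's inequality and (7) give
$$\sum_ie^{-2\Gamma/R_{ii}}\le\sum_je^{-2\Gamma/(K+q_j)}\le\int_0^\infty\min\{1,\Gamma^2/s^2\}\,ds=2\Gamma. \tag{8}$$

Suppose that $\theta$ is $K$-sparse, $v\in\ker\bar A$ and $f(\theta+v)\le f(\theta)$. The first $\ell$ rows force $\|v\|_Q=\|v\|_{Q'}$. By the triangle and Cauchy–Schwarz inequalities,
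$$\|v\|_1\le2\sqrt K\|v\|_2+\|v\|_{Q'}\le\sqrt5\,\|v\|_\Sigma.$$
The random rows have the form $G\Sigma^{1/2}$. It therefore suffices that $\ker G$ miss
$$\mathcal T=\{\Sigma^{1/2}v:\ \|v\|_\Sigma=1,\ \|v\|_1\le\sqrt5\}.$$

Let $h=\Sigma^{1/2}g$, so that $h_i\sim\mathcal N(0,2R_{ii})$, and let $t=\sqrt{8\Gamma}$. Each $v$ in the definition of $\mathcal T$ has $\sum_iR_{ii}v_i^2\le1$. Thus
$$\langle h,v\rangle\le t\|v\|_1+\sum_i(|h_i|-t)_+|v_i|\le\sqrt{40\Gamma}+\Big(\sum_i\frac{(|h_i|-t)_+^2}{R_{ii}}\Big)^{1/2}.$$
By (6) and (8), the last sum has mean at most $4\Gamma$. So $w(\mathcal T)<8.5\sqrt\Gamma$. Since $\Gamma\ge1$ and $\ell\le e\Gamma$, we have $M-\ell-1\ge(8.5\sqrt\Gamma+r)^2$, and (F2) completes the proof. ∎

### B. Arbitrary sensing matrices

We first show that the additional penalty cannot lower the order of the usual cost of sparsity.

**Lemma 1.** *Let $K\ge3$. For every $Q$, a $K$-exact matrix has $M\ge K$ and $M\ge cK\log(eN/K)$.*

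*Proof.* The matrix is injective on a $K$-dimensional coordinate subspace, so $M\ge K$.

Choose $j$ such that $e_j$ is regular. Take $v\in\ker\bar A$ with $v_j=0$, and a set $S\not\ni j$ with $|S|\le K-1$. Apply (5) to $\theta=\pm e_j-\varepsilon v_S$ and let $\varepsilon\downarrow0$:
$$\pm\langle b(e_j),v\rangle-\|v_S\|_1+\|v_{S^c}\|_1\ge0.$$
Averaging the two inequalities gives $\|v_S\|_1\le\|v_{S^c}\|_1$. So, after column $j$ is deleted, every $(K-1)$-sparse vector is a BP minimizer. Apply (F5) with $s=\lfloor(K-1)/2\rfloor\in[K/4,K/2]$, and combine the result with $M\ge K$. ∎

**Theorem 2 (necessary condition).** *Let $K\ge3$, let $q_1\ge\dots\ge q_N\ge0$ be arbitrary, and define $\Gamma$ by (2). There is a positive semidefinite $Q$, with $j$-th largest eigenvalue at most $q_j$ for all $j$, for which every $K$-exact matrix has $M\ge c\,\Gamma$.*

*Proof.* We find sparse vectors that no low-dimensional subspace approximates entrywise, and then realize them as parts of gradients of $\|\cdot\|_Q$. The counting is in the spirit of the dimension reduction lower bounds in [17], [18].

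Let $n$ attain the maximum in (2), and put $\bar q=\min\{q_n,n\}$. Then $B\le2\bar q\log(1+n/\bar q)$. If $\bar q<256$, then $B\le CK\log(eN/K)$, and Lemma 1 proves the theorem with $Q=0$. Otherwise set
$$d=\Big\lfloor\frac{\bar q}{256}\Big\rfloor,\quad \rho=\big\lfloor\sqrt{n/d}\big\rfloor,\quad n_1=\rho d,\quad n_2=n-n_1,\quad m=\Big\lfloor\frac d7\log\frac\rho4\Big\rfloor.$$
We have $\rho\ge16$ and $n\ge\rho n_1$, so
$$n_2\ge(\rho-1)n_1\ge n_1\log(27\sqrt\rho). \tag{9}$$
Let $\mathcal U$ be a family of $d$-subsets of $\{1,\dots,n_1\}$ given by (F4). It has $|\mathcal U|\ge(\rho/4)^{d/2}>(10e)^m$.

*Claim.* There are $I_1,\dots,I_{n_2}\in\mathcal U$ such that no subspace of $\mathbb R^{n_1}$ of dimension at most $m$ is within $\ell_\infty$ distance 1 of all the vectors $8\mathbf 1_{I_l}$.

This is clear if $m=0$, so assume $m\ge1$. Let $\|\cdot\|_*$ be the norm with unit ball
$$\{x+x':\ \|x\|_\infty\le1,\ \|x'\|_2\le\sqrt d\}.$$
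For distinct $I,I'\in\mathcal U$, the vector $x=\mathbf 1_I-\mathbf 1_{I'}$ has $s\ge d$ nonzero entries, and
$$s=\langle x,x\rangle\le\|x\|_*\,(s+\sqrt{ds})\le2s\|x\|_*.$$
So the points $8\mathbf 1_I$ are 4-separated in this norm, and each has norm at most 8.

Say that $U\in\mathbb R^{n_1\times m}$ *captures* $I$ if its range has a point within $\|\cdot\|_*$-distance 1 of $8\mathbf 1_I$. Such points, for different $I$, are 2-separated and have norm at most 9. Comparing volumes inside the range of $U$ shows that $U$ captures at most $10^m$ sets.

Take a $1/(9\sqrt\rho)$-net $\mathcal M$ of the unit ball of $\mathbb R^{n_1\times m}$ in the operator norm. By the volume bound and (9), we can arrange that
$$|\mathcal M|\le(27\sqrt\rho)^{n_1m}\le e^{n_2m}.$$
Draw $I_1,\dots,I_{n_2}$ independently and uniformly from $\mathcal U$. The probability that some member of $\mathcal M$ captures all of them is at most $((10e)^m/|\mathcal U|)^{n_2}<1$. Fix a draw for which no member does.

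Suppose a subspace violates the claim. Enlarge it to dimension $m$, and let the columns of $U$ be an orthonormal basis of it. There are $w_l$ with $\|Uw_l-8\mathbf 1_{I_l}\|_\infty\le1$, and so $\|w_l\|_2\le9\sqrt{n_1}$. The nearest $U'\in\mathcal M$ has $\|(U'-U)w_l\|_2\le\sqrt d$. Thus $U'$ captures every $I_l$. This contradiction proves the claim.

Now define
$$D=\big[\ I\ \ \big|\ \ (dn_2)^{-1/2}(\mathbf 1_{I_1},\dots,\mathbf 1_{I_{n_2}})\ \ \big|\ \ 0\ \big]\in\mathbb R^{n_1\times N},\qquad Q=64d\,D^TD,$$
where the first block is the $n_1\times n_1$ identity. Then $\operatorname{rank}Q\le n$ and $\|Q\|_2\le128d\le q_n$, so the eigenvalue bounds hold.

The first $n_1$ coordinates of $b(e_{n_1+l})$ are exactly $8\mathbf 1_{I_l}$. If $\bar A$ is $K$-exact, its row space is within $\ell_\infty$ distance 1 of each $b(e_{n_1+l})$. Projecting onto the first $n_1$ coordinates and using the claim gives $M\ge m+1$.

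Finally, $d\ge\bar q/512$ and $\rho/4\ge\sqrt{1+n/\bar q}$, so $M\ge cB$. Together with Lemma 1, this proves the theorem. ∎

Only 1-sparse signals were used to obtain $M\ge cB$. That part of the cost is therefore present at every sparsity level.

### C. Uncorrelated uncertainty

When the entries of $E$ are centered and uncorrelated, $Q$ is diagonal. There are then no eigenvectors to choose, and we need a different argument.

**Theorem 3 (necessary condition for every diagonal covariance).** *Let $K\ge3$ and $Q=\operatorname{diag}(q_1,\dots,q_N)$ with $q_1\ge\dots\ge q_N\ge0$. Every $K$-exact matrix satisfies*
$$M\ge c\Big[K\log\frac{eN}K+\max_jq_j\log\Big(1+\min\Big\{K,\frac j{q_j}\Big\}\Big)\Big].$$
*In particular, if $K\ge N^\alpha$ with $0<\alpha\le1$, the least possible $M$ lies between $c\alpha\Gamma$ and $C\Gamma$.*

The proof rests on the following lemma. For $n$ polynomial in $m$, it shows that the logarithm in the Garnaev–Gluskin lower bound [6] is already carried by a small power of $m$ coordinates.

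**Lemma 2.** *Let $J\ge2$, $m\ge64^J$ and $n\ge64\cdot8^Jm$ be integers. Every subspace $V\subset\mathbb R^n$ of codimension less than $m$ contains a vector $v\neq0$ such that, for some $S$ with $|S|\le8^J$,*
$$\|v_S\|_2^2\ge2^{-18}\,\frac Jm\,\|v\|_1^2.$$

*Proof.* We walk inside a translate of $V$ and freeze one large coordinate at each step. Freezing is borrowed from discrepancy theory [19], and the multiplicative form of the steps from stochastic localization [20].

Put
$$p=1+1/J,\qquad H=8^J,\qquad a=\frac n{64\sqrt m},\qquad V_0=V\cap\mathbf 1^\perp.$$
Since $\sqrt m\ge H$ and $n\ge 64Hm$,
$$4H\le2^{-k}a\le\frac n{128H}\qquad(1\le k\le J). \tag{10}$$

Let $\varphi(z)=\frac12(|1+z|^p+|1-z|^p)-1$. For $|z|\le\frac12$ we have $\varphi''\le3/J$, so $\varphi(z)\le2z^2/J$. For $|z|>\frac12$ we have $\varphi(z)\le6|z|^{3/2}$. Therefore, for all real $z$,
$$\sum_{k=1}^J4^k\varphi(2^{-k}z)\le2z^2+6|z|^{3/2}\sum_{k\ge1:\ 2^k<2|z|}2^{k/2}\le32z^2. \tag{11}$$

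The state consists of a vector $x\in\mathbf 1+V_0$, a frozen set $S$ and a time $\tau$. We start from $x=\mathbf 1$, $S=\emptyset$, $\tau=0$, and maintain two properties:

1. $\Phi:=\sum_{i\notin S}|x_i|^p\le n+n\tau/(2J)$.
2. Each $j\in S$ has a scale $k_j\in\{1,\dots,J\}$ with $\big||x_j|-2^{-k_j}a\big|\le H$, and $\tau=\sum_{j\in S}4^{-k_j}$.

We stop as soon as $\tau\ge J$. At every stage, including the last, we have $|S|\le J4^J\le H$ and $\Phi\le2n$. By (10), also $\|x_S\|_1\le n/2$.

*Choice of direction.* Since $\sum_ix_i=n$, we have $\|x_{S^c}\|_1\ge n/2$. The unfrozen coordinates with $|x_i|>H$ contribute at most $\Phi/H^{1/J}\le n/4$ to this norm. Let
$$\Lambda=\{i\notin S:\ 0<|x_i|\le H\},\qquad w_i=|x_i|^{2-p}\le H\quad(i\in\Lambda).$$
By Cauchy–Schwarz, $\sum_{i\in\Lambda}w_i\ge(n/4)^2/(2n)=n/32$.

Regard $\mathbb R^\Lambda$ as a coordinate subspace of $\mathbb R^n$. The space $\{\xi\in\mathbb R^\Lambda:(\sqrt{w_i}\,\xi_i)_i\in V_0\}$ has codimension at most $m$ in $\mathbb R^\Lambda$. Let $\Pi$ be the orthogonal projector onto its orthogonal complement there. As $\operatorname{tr}\Pi\le m$, some $j\in\Lambda$ has
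$$\Pi_{jj}\le32mw_j/n\le1/2.$$
Put $\xi=(e_j-\Pi e_j)/(1-\Pi_{jj})$ and $u_i=\sqrt{w_i/w_j}\,\xi_i$. Then $u\in V_0$ is supported on $\Lambda$, $u_j=1$, and
$$\sum_{i\in\Lambda\setminus\{j\}}\frac{u_i^2}{w_i}=\frac{\Pi_{jj}}{w_j(1-\Pi_{jj})}\le\frac{64m}n.$$

*Choice of step.* With $z_i=au_i/x_i$, the last bound reads $\sum_{i\in\Lambda\setminus\{j\}}|x_i|^pz_i^2\le n/64$. By (11), some $k\in\{1,\dots,J\}$ satisfies
$$\sum_{i\in\Lambda\setminus\{j\}}|x_i|^p\varphi(2^{-k}z_i)\le\frac{4^{-k}n}{2J}.$$
The left side is the change in $\sum_{i\notin S\cup\{j\}}|x_i|^p$, averaged over the two moves $x\mapsto x\pm2^{-k}au$. Make the move with the smaller change, add $j$ to $S$ with $k_j=k$, and increase $\tau$ by $4^{-k}$. Previously frozen coordinates do not move, so both properties persist.

*Termination.* Put $v=x-\mathbf 1\in V$. Hölder's inequality gives $\|x_{S^c}\|_1\le2n$, so $\|v\|_1\le4n$. By (10), $|v_j|\ge2^{-k_j}a/2$ for $j\in S$. Hence
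$$\|v_S\|_2^2\ge a^2J/4=2^{-14}Jn^2/m,$$
which proves the lemma. ∎

*Proof of Theorem 3.* Fix $n$ with $q:=q_n>0$, and put $L=\log(1+\min\{K,n/q\})$. By Lemma 1, it suffices to prove $M\ge cqL$. Since $qL\le n$, we may assume $M\le n/2$.

Let $V$ consist of the kernel vectors supported on the first $n$ coordinates. Because $Q$ is diagonal, (5) applied to $\theta=-v_S$ gives
$$\sqrt q\,\|v_S\|_2\le\|v_S\|_Q\le\|v\|_1\qquad(v\in V,\ |S|\le K). \tag{12}$$

Let $\Pi$ project $\mathbb R^n$ orthogonally onto $V^\perp$, and choose $j$ with $\Pi_{jj}\le M/n$. The vector $v=e_j-\Pi e_j\in V$ has $v_j\ge1/2$ and $\|v\|_1\le1+\sqrt M$. So (12) gives $M\ge q/16$. This settles the case $L\le20$.

Now let $L>20$, $m=M+1$ and $J=\lfloor L/5\rfloor$. We may assume $m<qL$. Then
$$m\ge K\ge e^L-1\ge64^J,\qquad \frac nm\ge\frac{e^L-1}L\ge64\cdot8^J.$$
Lemma 2 and (12) give $m\ge2^{-18}qJ$, as required.

For the last assertion, let $K\ge N^\alpha$. If $q_j\ge1$, then $j/q_j\le N$, so
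$$\log(1+\min\{K,j/q_j\})\ge\alpha\log(1+j/q_j).$$
The terms of $B$ with $q_j<1$ are at most $\log(1+N)\le K\log(eN/K)$. The upper bound is Theorem 1. ∎

### D. Gaussian sensing matrices

We return to the setting of [1], in which $\bar A$ has independent $\mathcal N(0,1)$ entries. For $\theta\ne0$ with support $S$ and $b=b(\theta)$, the mean squared distance from $g$ to $t(b+\partial\|\theta\|_1)$ is
$$F_\theta(t)=\sum_{i\in S}\big[1+t^2(\operatorname{sgn}\theta_i+b_i)^2\big]+\sum_{i\notin S}\big[\psi(t(1+b_i))+\psi(t(1-b_i))\big].$$
This is the single-signal functional of [10]–[12]. Define
$$\Delta=\sup_{1\le\|\theta\|_0\le K}\ \min_{t\ge0}F_\theta(t).$$
The minimum exists because $\langle\theta,\operatorname{sgn}\theta+b\rangle>0$ forces $F_\theta(t)\to\infty$. Also $\Delta\le N$, because $F_\theta(0)=N$.

**Theorem 4 (threshold for every covariance).** *For every $Q$ we have $\Delta\ge cK\log(eN/K)$. Moreover, the following hold for $r,\gamma>0$.*

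*(a) If*
$$\sqrt M\ge\sqrt\Delta+C\sqrt{K\log(eN/K)}+r+\gamma,$$
*then $\bar A$ is $K$-exact with probability at least $1-e^{-r^2/2}$. On the same event, for all $K$-sparse $\theta$ and all $E,\eta$ in (3) with $\|E\theta+\eta\|_2\le\varepsilon$, every minimizer $\hat\theta$ of $f$ subject to $\|\bar Az-y\|_2\le\varepsilon$ satisfies $\|\hat\theta-\theta\|_2\le2\varepsilon/\gamma$.*

*(b) If $\sqrt M\le\sqrt\Delta-19-r$, then $\bar A$ is $K$-exact with probability at most $4e^{-r^2/16}$.*

*Proof.* Put $F^0(t)=K(1+t^2)+2(N-K)\psi(t)$. If $b(\theta)=0$, then $F_\theta\le F^0$. If $\theta$ has exactly $K$ nonzero entries, all equal to $\pm1$, then $\langle\theta,b\rangle\ge0$ and the convexity of $\psi$ give $F_\theta\ge F^0$. These sign vectors span $\mathbb R^N$, so one of them is regular. Hence the supremum defining $\Delta$ may be restricted to regular vectors. By (6), we also get
$$\Delta\ge\min_t\big(Kt^2+cNe^{-t^2}\big)\ge cK\log(eN/K).$$

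*Part (a).* Let $\mathcal T$ be the set of unit vectors $v$ with $f(\theta+sv)\le f(\theta)$ for some $s>0$ and some $K$-sparse $\theta$, which is necessarily nonzero. We bound $w(\mathcal T)$ by a discretization whose size does not depend on $Q$.

For each such $\theta$, choose $t$ with $F_\theta(t)\le\Delta$. The set $t(b+\partial\|\theta\|_1)$ is a box $\prod_i[\beta_i^-,\beta_i^+]$. Encode it by $u=(\beta^+,-\beta^-)\in\mathbb R^{2N}$. Its distance from $g$ is
$$X(u):=\|((g,-g)-u)_+\|_2,\qquad\text{and}\qquad \mathbb EX(u)^2=\sum_i\psi(u_i)\le\Delta\le N.$$
A direction $v\in\mathcal T$ belonging to $\theta$ has nonpositive inner product with every point of the box. So $\langle g,v\rangle\le X(u)$.

Let $L=\lceil N/K\rceil$, and round downward:
$$\tilde u_i=\lfloor L\min\{u_i,L^2\}\rfloor/L.$$
Then $X(u)\le X(\tilde u)$. By the triangle inequality and (6),
$$\mathbb EX(\tilde u)\le\sqrt\Delta+\sqrt{2N\psi(L^2)}+\sqrt{2N}/L\le\sqrt\Delta+3\sqrt K.$$

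We count the possible vectors $\tilde u$ in three steps.

- There are at most $(2eN/K)^K$ choices for the support and signs of $\theta$.
- Once these are fixed, $u$ lies in a subspace of dimension at most $K+1$, since $b\in\operatorname{span}\{Qe_i:i\in S\}$. The vector $\max\{\tilde u,-L^2\}$ is determined by the tests $u_i\ge k/L$ with integers $|k|\le L^3$. There are at most $6NL^3$ such affine tests. By the Sauer–Shelah lemma, they have at most $(6eL^4)^{K+1}$ joint outcomes on that subspace.
- It remains to specify the nonnegative integers $\nu_i=L(-L^2-\tilde u_i)_+$. If $\nu_i>0$, then $u_i<-L^2$, and $\nu_i\le L|u_i|\le u_i^2/L\le\psi(u_i)/L$. Thus $\sum_i\nu_i\le N/L\le K$, which leaves at most $\binom{2N+K}K$ choices.

The logarithm of the total count is at most $CK\log(eN/K)$. Each $X(\tilde u)$ is $\sqrt2$-Lipschitz in $g$, so (F1) and a union bound give
$$w(\mathcal T)\le\mathbb E\max_{\tilde u}X(\tilde u)\le\sqrt\Delta+C\sqrt{K\log(eN/K)}.$$
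By (F2), $\|\bar Av\|_2\ge\gamma$ on $\mathcal T$ with the stated probability. Since $f(\hat\theta)\le f(\theta)$ and $\|\bar A(\hat\theta-\theta)\|_2\le2\varepsilon$, the error bound follows. Taking $\varepsilon=0$ gives exactness.

*Part (b).* We compare $\min_tF_\theta(t)$ with $\delta(\theta)$. Comparisons of this kind appear in [11], [12]. Here it is enough to test a convex function at a few points, a device used in [21].

Choose a regular $\theta$ with $\min_t\sqrt{F_\theta(t)}\ge\sqrt\Delta-1$. The function $Y(t)=\operatorname{dist}(g,t\,\partial f(\theta))$ is convex in $t\ge0$ and 1-Lipschitz in $g$. Let $\mu(t)=\mathbb EY(t)$ have its minimum $\mu_*$ at $t_*$. By (F1), $\mu_*\ge\sqrt\Delta-2$.

Write $\{t\ge0:\mu(t)\le\mu_*+7\}=[t_-,t_+]$, and let $t_0$ be the midpoint. With probability at least $1-8e^{-9/2}>1/2$, we have $|Y-\mu|\le3$ at the four points $t_-,t_+,t_*,t_0$. Consider this event.

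Since $Y(t_+)\ge\mu_*+4>Y(t_*)$, convexity gives $Y\ge\mu_*$ to the right of $t_+$. The same holds to the left of $t_-$ if $t_->0$. On $[t_-,t_+]$ we have $Y\le\mu_*+10$, and therefore
$$Y(t)\ge2Y(t_0)-Y(2t_0-t)\ge\mu_*-16.$$

So the median of $\inf_tY(t)$ is at least $\mu_*-16$. Its variance is at most 1, so its mean is at least $\mu_*-17$. It follows that $\sqrt{\delta(\theta)}\ge\sqrt\Delta-19\ge\sqrt M+r$. Thus $\delta(\theta)-M\ge r\sqrt{\delta(\theta)}$, and (F3) completes the proof. ∎

As $\Delta\to\infty$, the Gaussian threshold therefore lies between $(1-o(1))\Delta$ and $C\Delta$ for all covariances. It equals $(1+o(1))\Delta$ whenever $\Delta/(K\log(eN/K))\to\infty$.

Theorem 4 also contains a sharper form of (1). Put $\kappa=(\sqrt K+\lambda\|P\|_2^{1/2})^2$ and suppose $\kappa\le N$. Since $\|b(\theta)\|_2\le\sqrt{q_1}$, we have $\sqrt{F_\theta(t)}\le t\sqrt\kappa+\sqrt{K+2N\psi(t)}$. Taking $t^2=2\log(N/\kappa)$ gives
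$$\Delta\le2\kappa\big(1+\sqrt{\log(N/\kappa)}\big)^2. \tag{13}$$

## V. Examples

### A. White uncertainty

Let $E$ have independent $\mathcal N(0,\sigma^2/M)$ entries. Then $Q=qI$ with $q=\lambda^2\sigma^2$, and we assume $1\le q\le N$. Here $(\mathbb E\|E\|_2)^2\ge\sigma^2(N-1)/M$, so (1) asks for at least order $\sqrt{qN\log N}$ measurements. By (13) and Theorem 4, Gaussian matrices need only order
$$K\log(eN/K)+q\log(1+N/q).$$
By Theorem 3, no matrix improves on this order when $K\ge N^\alpha$ with $\alpha$ fixed.

Some restriction on $K$ is needed in that statement. For each prime $p$, DeVore [22] constructed a $p^2\times p^3$ matrix with unit columns and coherence at most $2/p$. Its kernel vectors satisfy $\|v\|_\infty\le(2/p)\|v\|_1$. If $\theta$ has support $S$, then $f(\theta+v)\le f(\theta)$ implies $\|v\|_1\le2\|v_S\|_1+\sqrt q\|v_S\|_2$. So the matrix is $K$-exact once $p>4K+2\sqrt{Kq}$. For fixed $K$ and $q\asymp p^2$, it has $O(q)$ rows, although $\Gamma\asymp q\log q$.

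### B. Structured uncertainty

Let $Q=\operatorname{diag}(N/j)_{j\le N}$ and $K=\lceil N^{1/3}\rceil$. Then $B\asymp\sqrt N$, and Theorems 1 and 3 show that the optimal number of measurements is of order $\sqrt N$. On the other hand, $F_{e_1}(t)\ge Nt^2+2N\psi(t)\ge cN$. A standard Gaussian matrix thus needs order $N$ rows.

Next let $Q=\sigma^2\mathbf 1\mathbf 1^T$, which models an error common to all columns. For regular $\theta$ we have $b(\theta)=\pm\sigma\mathbf 1$. If $\sigma\le1/2$, then $F_\theta(t)\le K(1+9t^2/4)+2N\psi(t/2)$, and so $\Delta\asymp K\log(eN/K)$. If $\sigma\ge1$, then every coordinate contributes at least $1/2$ to $F_\theta$, and so $\Delta\ge N/2$. Doubling $\lambda$ can therefore move the Gaussian threshold from the BP order to order $N$. A bound of the form (1) or (13) cannot detect this transition.

## VI. Conclusion

Under given eigenvalue bounds on the uncertainty covariance, the number of measurements required by CR-L1 is, up to absolute constants and for $K\ge3$, the BP cost plus $\max_jq_j\log(1+j/q_j)$. The same formula holds for every diagonal covariance at polynomial sparsity. For standard Gaussian matrices, the quantity $\Delta$ governs uniform recovery for every covariance. We have not optimized the constants, and we do not determine the optimal order for every individual diagonal covariance when $K=N^{o(1)}$.
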